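# On the Margin Complexity of the Non-Greedy Algorithm for $L_1$-Norm PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-greedy algorithm (NGA) for $L_1$-norm PCA is studied in terms of its margin $\tau_0$, the smallest nonzero absolute projection of a sample along the run. The known bound $\lceil F^{\max}/\tau_0\rceil$ on the number of steps is generically at least the sample size $n$. We ask how many steps a given margin really allows. For $K$ components and samples in the unit ball, it is first shown that NGA stops within
$$O_K\Big(\tau_0^{-2K}\,\log\frac{2F^{\max}}{F(U^0)}\,\log^{K-1}\frac{2F^{\max}}{\tau_0}\Big)$$
steps, in any dimension and without a rank assumption. A matching family of instances is then constructed for every $K$. Consequently, for a small margin $\rho$, $n\ge\rho^{-10K}$, and initializers attaining half of the optimal value, the worst-case number of steps is $\Theta_K(\rho^{-2K}\log^{K-1}n)$.

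## 1. Introduction

$L_1$-norm PCA maximizes the sum of the absolute projections of $n$ samples onto $K$ orthonormal directions. It is less affected by outliers than ordinary PCA, but it is NP-hard [7]. A standard method for it is NGA [8], which extends Kwak's iteration for $K=1$ [3] and alternates between taking signs and taking a polar factor.

Finite termination was proved for a bit-flipping method in [6], and for the $K=1$ iteration in [2]. A proximal variant with extrapolation was shown to converge linearly in [11]. The closest work to ours is that of Yang [12], who proved that the iterates of NGA become constant under a full rank assumption. Yang also introduced the margin $\tau_0$ and the bound $\lceil F^{\max}/\tau_0\rceil$ on the number of steps needed to reach a first-order point, where $F^{\max}$ is the optimal value.

Every nonzero projection contributes at least $\tau_0$ to the objective. Hence this bound is at least $n$ unless some sample is orthogonal to the initializer. In contrast, the margin bound $\rho^{-2}$ for the perceptron [9] does not depend on $n$. It is therefore natural to ask whether NGA has a bound of the perceptron type. The answer depends on $K$. For samples in the unit ball, we prove the following.

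1. A run with margin at least $\rho$ stops within a number of steps that is polynomial in $1/\rho$ and polylogarithmic in $n$ (Theorem 3.1). The statement concerns the iterates themselves, and it needs no rank assumption.

2. For every $K$, some runs with margin at least $\rho$ take $\Omega_K(\rho^{-2K}\log^{K-1}n)$ steps, although the full rank assumption holds throughout (Theorem 4.1).

3. The two bounds match (Corollary 4.1). One component costs $\rho^{-2}$ steps, and each further component multiplies the worst case by $\rho^{-2}\log n$.

Table 1 compares the bounds.

**Table 1.** Steps of NGA for fixed $K$, small margin $\rho$, and $n\ge \rho^{-10K}$.

| Source | Number of steps | Condition on $U^0$ |
|---|---|---|
| [12] | $O(n/\rho)$ | $F(U^0)>0$ |
| Thm. 3.1 | $O(\rho^{-2K}\log^{K}n)$ | $F(U^0)>0$ |
| Thm. 3.1 | $O(\rho^{-2K}\log(1/\rho)\log^{K-1}n)$ | no sample orthogonal to $U^0$ |
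| Cor. 4.1 | $\Theta(\rho^{-2K}\log^{K-1}n)$ in the worst case | $F(U^0)\ge F^{\max}/2$ |

When $K=1$, the upper bound is close to what follows from the sufficient ascent inequalities of [1, 12]. For $K\ge2$ those inequalities degenerate with the smallest singular value, and a long step may gain almost nothing. The main task is to count such steps. Our perturbation estimates use the Sylvester equation technique of Li [4]; polar factors of graded matrices were studied in [5]. The lower bound uses nested gadgets that restart one another, a principle familiar from Vattani's construction for $k$-means [10].

Section 2 contains two lemmas on the polar decomposition and describes the algorithm. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes.

*Notation.* The symbols $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ denote the spectral, Frobenius, nuclear and entrywise $L_1$ norms, and $\|\cdot\|$ is the Euclidean norm. The singular values of $A\in\mathbb R^{d\times K}$, $d\ge K$, are $\sigma_1(A)\ge\dots\ge\sigma_K(A)$, and $\operatorname{tail}_r(A):=\sum_{i>r}\sigma_i(A)$. We write $\operatorname{st}(d,K)=\{U\in\mathbb R^{d\times K}\mid U^\top U=I\}$. The function $\operatorname{sgn}$ acts entrywise, with $\operatorname{sgn}(0)=0$. Logarithms are natural. From now on, all constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $K$.

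## 2. Preliminaries

### 2.1 Polar decomposition

Every $A\in\mathbb R^{d\times K}$ can be written as $A=UH$ with $U\in\operatorname{st}(d,K)$ and $H\succeq0$. We write $U=\operatorname{PD}(A)$ for any such $U$-factor. It satisfies $\langle A,U\rangle=\|A\|_*$, and it is unique if $A$ has rank $K$.

The first lemma says that the part of a $U$-factor belonging to large singular values is stable, however small the other singular values are.

**Lemma 2.1.** *Let $U=\operatorname{PD}(A+\Delta)$, assume $\sigma_r(A)>0$, and put $\epsilon=\|\Delta\|_F/\sigma_r(A)$. Let $P$ and $Q$ consist of the first $r$ left and right singular vectors in an SVD of $A$. Then $\|UQ-P\|_F\le2\epsilon$. Moreover, there is a matrix $\tilde U$ such that*
$$\|\tilde U\|_2\le1,\qquad \|U-\tilde U\|_2\le4\epsilon,\qquad \langle A,\tilde U\rangle\ge\|A\|_*-2\operatorname{tail}_r(A).$$

*Proof.* Write $A+\Delta=UH$ and $G=UHU^\top\succeq0$. Then $GU=A+\Delta$ and $G=U(A+\Delta)^\top$. For a singular triple $(\sigma,p,q)$ of $A$, this gives $GUq=\sigma p+\Delta q$ and $Gp=\sigma Uq+U\Delta^\top p$. Therefore
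$$(G+\sigma I)(Uq-p)=\Delta q-U\Delta^\top p,$$
and so $\|UQ-P\|_F\le(\|\Delta Q\|_F+\|\Delta^\top P\|_F)/\sigma_r(A)\le2\epsilon$.

Set $\tilde U=PQ^\top+(I-PP^\top)U(I-QQ^\top)$. The first and third properties follow from this block form. The second follows from
$$U-\tilde U=(UQ-P)Q^\top+P(P-UQ)^\top U(I-QQ^\top).\qquad\square$$

For $0\le l\le K-1$, let $r_l\in\mathbb R^K$ be the indicator vector of $\{l+1,\dots,K\}$. Applying Gram–Schmidt to $r_0,\dots,r_{K-1}$ gives the vectors
$$q_l(j)=\begin{cases}0,&j<l,\\ -(K-l)\mu_l,&j=l,\\ \mu_l,&j>l,\end{cases}\qquad 1\le j\le K,\tag{1}$$
where $\mu_0=K^{-1/2}$ and $\mu_l=((K-l)(K-l+1))^{-1/2}$ for $l\ge1$.

**Lemma 2.2.** *Let the Gram matrix of $v_0,\dots,v_{K-1}\in\mathbb R^d$ be within $1/2$ of $I$ in spectral norm, and let $b_0,\dots,b_{K-1}$ be their Gram–Schmidt orthonormalization. Let $\gamma_l>0$ and $\gamma_{l+1}\le\zeta\gamma_l$, where $\zeta$ is small enough in terms of $K$. Then $C=\sum_l\gamma_lv_lr_l^\top$ has rank $K$, and*
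$$\operatorname{PD}(C)=\sum_lb_lq_l^\top+O(\zeta).$$

*Proof.* Write $[v_l]=BA_1$ and $[r_l]=QA_2$, with $B=[b_l]$ and $Q=[q_l]$. The matrices $A_1,A_2$ are upper triangular with positive diagonals, and they and their inverses are $O(1)$. We have $C=BZQ^\top$, where $Z=A_1\operatorname{diag}(\gamma_l)A_2^\top$ is invertible. Thus $\operatorname{PD}(C)=BVQ^\top$ with $V=\operatorname{PD}(Z)$.

Replacing $\gamma_{l+1},\gamma_{l+2},\dots$ by zero changes $Z$ by $O(\zeta\gamma_l)$. The resulting matrix is supported on the leading block of order $l+1$, whose singular values are $\Omega(\gamma_l)$. By Lemma 2.1, $V$ preserves the span of the first $l+1$ coordinate vectors up to $O(\zeta)$. This holds for every $l$ and $V$ is orthogonal, so $V=\operatorname{diag}(\pm1)+O(\zeta)$.

Finally, column $l$ of $Z$ is $O(\gamma_l)$, and $Z_{ll}$ is positive and of order $\gamma_l$. The inequality $0\le(V^\top Z)_{ll}=V_{ll}Z_{ll}+O(\zeta\gamma_l)$ therefore forces every sign to be $+1$. $\square$

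### 2.2 $L_1$-norm PCA, NGA, and the margin

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$. The problem is
$$F^{\max}:=\max\{F(U):=\|X^\top U\|_1\mid U\in\operatorname{st}(d,K)\}.$$
Starting from $U^0$ with $F(U^0)>0$, the algorithm computes
$$\text{(NGA)}\qquad S^k=\operatorname{sgn}(X^\top U^k),\qquad U^{k+1}=\operatorname{PD}(XS^k).$$
Write $U^k=[u_1^k,\dots,u_K^k]$. The *margin* and the *number of steps* of a run are
$$\tau_0:=\inf\{|x_i^\top u_j^k|: x_i^\top u_j^k\ne0,\ k\ge0\},\qquad T:=\#\{k\mid S^{k+1}\ne S^k\}.$$

Suppose, as in [12], that the same $U$-factor is always returned for the same input. Then there are only finitely many iterates, so $\tau_0>0$. Also, $S^{k+1}$ is a function of $S^k$. If $T$ is finite, it follows that $S^T=S^{T+1}=\cdots$ and $U^{T+1}=U^{T+2}=\cdots$. The final point satisfies $U=\operatorname{PD}(X\operatorname{sgn}(X^\top U))$, so it is a first-order (FOC) point in the sense of [12].

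## 3. A Margin Bound for NGA

**Theorem 3.1 (Upper bound).** *Let $\|x_i\|\le1$ for all $i$, let $0<\rho\le\tau_0$, and put $R=2F^{\max}/\rho$. For any choice of the $U$-factors,*
$$T\le\min\Big\{R,\ \Big(\frac{1600K}{\rho^2}\Big)^{K}\log\frac{2F^{\max}}{F(U^0)}\,\log^{K-1}R\Big\}.$$

The idea is to measure time by the total amount of sign change. On a time interval that is short compared with $\sigma_r(XS^k)$, the leading $r$ directions are nearly frozen. We show that any further progress then forces $\sigma_{r+1}(XS^k)$ to be large, which gives a recursion on $r$.

Denote
$$C^k=XS^k,\qquad N_k=\|C^k\|_*,\qquad L_k=\sum_{i<k}\|S^{i+1}-S^i\|_1.$$
We have $F(U^k)\le N_k=\langle C^k,U^{k+1}\rangle\le F(U^{k+1})$, and
$$\|C^k-C^j\|_F\le\|C^k-C^j\|_*\le\|S^k-S^j\|_1\le|L_k-L_j|.\tag{2}$$
The nondecreasing integer sequence $L_k$ takes exactly $T+1$ values. Note also that $\rho\le1$ and $R\ge2$.

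**Lemma 3.1.** *For $j\le k$,*
$$\rho\|S^k-S^j\|_1\le\langle C^k-C^j,U^k-U^j\rangle,\tag{3}$$
$$L_k-L_j\le\frac2\rho(N_k-N_j)+\|S^j\|_1-\|S^k\|_1,\tag{4}$$
$$L_k+N_0/\rho\le 2N_k/\rho\le R.\tag{5}$$

*Proof.* Two projections with different values of $\operatorname{sgn}$ differ by at least $\rho$. Summing over the entries gives (3).

Split $\|S^{i+1}-S^i\|_1=s^++s^0$ according to whether the entry of $S^{i+1}$ is nonzero or zero. Then
$$N_{i+1}-N_i\ge\langle S^{i+1}-S^i,X^\top U^{i+1}\rangle\ge\rho s^+,\qquad \|S^{i+1}\|_1-\|S^i\|_1\le s^+-s^0.$$
Hence $s^++s^0\le\frac2\rho(N_{i+1}-N_i)+\|S^i\|_1-\|S^{i+1}\|_1$, and summing over $i$ gives (4). For (5), take $j=0$ and use $\rho\|S^0\|_1\le F(U^0)\le N_0$. $\square$

Call a finite interval $I$ of iteration indices an *$r$-window* if
$$\max_{k\in I}L_k-\min_{k\in I}L_k\le\frac\rho{16}\min_{k\in I}\sigma_r(C^k).$$

**Lemma 3.2.** *If $I$ is an $r$-window and $j,k\in I\setminus\{\min I\}$, then*
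$$|L_k-L_j|\le\frac{10}{\rho}\big(\operatorname{tail}_r(C^j)+\operatorname{tail}_r(C^k)\big).$$

*Proof.* We may assume that $j<k$ and $L_j<L_k$, so that $\sigma_r>0$ on $I$. Put $s=\|S^k-S^j\|_1$ and $t=\operatorname{tail}_r(C^j)+\operatorname{tail}_r(C^k)$.

Apply Lemma 2.1 with $A=C^k$, $A+\Delta=C^{j-1}$ and $U=U^j$. Since $j-1\in I$, (2) gives $\|U^j-\tilde U\|_2\le\rho/4$. Using $\langle C^j,\tilde U\rangle\le N_j$ and (2) again, we get
$$\langle C^k-C^j,U^j\rangle\ge N_k-N_j-2\operatorname{tail}_r(C^k)-\rho s/4.\tag{6}$$
The same inequality holds with $j$ and $k$ exchanged. Adding the two and using (3) gives $\rho s\le2t+\rho s/2$, that is, $s\le4t/\rho$.

The left side of (6) is nonpositive, because $S^j$ maximizes $\langle S,X^\top U^j\rangle$ over sign matrices. Therefore $N_k-N_j\le2t+\rho s/4\le3t$. Now (4) yields $L_k-L_j\le6t/\rho+s\le10t/\rho$. $\square$

*Proof of Theorem 3.1.* The bound $T\le R$ follows from (5). For the other bound, put $\xi=\rho^2/(320K)$ and $\Gamma=5\xi^{-1}\log R$.

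We use the following observation twice. Suppose that on a finite interval the quantity $D_k=\pm L_k+\text{const}$, with a fixed sign, satisfies
$$0<D^-\le D_k\le D^+,\qquad D_k\le20K\sigma_r(C^k)/\rho.\tag{7}$$
Cut the interval according to the value of $\lfloor\log_{1+\xi}(D_k/D^-)\rfloor$. On each piece, $L_k$ varies by at most $\xi\min D_k\le\frac\rho{16}\min\sigma_r(C^k)$. Thus the interval is a union of at most $1+2\xi^{-1}\log(D^+/D^-)$ many $r$-windows.

We claim that $L_k$ takes at most $2\Gamma^{K-r}$ values on any $r$-window $I$. Put $I'=I\setminus\{\min I\}$, which we may assume to be nonempty. If $r=K$, the tails vanish, so $L_k$ is constant on $I'$ by Lemma 3.2.

Let $r<K$ and assume the claim for $r+1$. Choose $j\in I'$ minimizing $\operatorname{tail}_r(C^j)$. By Lemma 3.2,
$$D_k:=|L_k-L_j|\le\frac{20}\rho\operatorname{tail}_r(C^k)\le\frac{20K}\rho\sigma_{r+1}(C^k),\qquad k\in I'.$$
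The indices in $I'$ with $D_k\ne0$ form at most two intervals. On each of them, (7) holds for $r+1$ with $D^-=1$ and $D^+=R$. The number of values of $L_k$ on $I$ is therefore at most
$$2+(2+4\xi^{-1}\log R)\cdot2\Gamma^{K-r-1}\le2\Gamma^{K-r}.$$
This proves the claim.

Finally, by (5), $D_k=L_k+N_0/\rho$ satisfies (7) with $r=1$, $D^-=F(U^0)/\rho$ and $D^+=R$. Every initial segment of the run is thus covered by at most $\frac52\xi^{-1}\log(2F^{\max}/F(U^0))$ many $1$-windows. Multiplying by $2\Gamma^{K-1}$ completes the proof. $\square$

**Remark 3.1.** We always have $F^{\max}\le n\sqrt K$ and $F(U^0)\ge\rho$. If no sample is orthogonal to $U^0$, then $F(U^0)\ge n\rho$. These facts give the upper bounds in Table 1.

**Remark 3.2.** Suppose that $\|C^k\|_*\le\kappa\,\sigma_K(C^k)$ along the run. The last paragraph of the proof, with $\xi=\rho^2/(32\kappa)$, then produces $K$-windows directly, and $T=O(\kappa\rho^{-2}\log(2F^{\max}/F(U^0)))$. The additional factors in Theorem 3.1 can therefore arise only when $XS^k$ is nearly rank deficient.

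## 4. Tightness of the Margin Bound

**Theorem 4.1 (Lower bound).** *For every $K\ge1$ there is a constant $c_K>0$ with the following property. If $0<\rho\le c_K$ and $n\ge\rho^{-10K}$, then there are at most $n$ samples in a Euclidean unit ball and an initializer $U^0$ such that:*

1. *$|x_i^\top u_j^k|\ge\rho$ and $\operatorname{rank}(XS^k)=K$ for all $i,j,k$;*
2. *$F(U^0)\ge F^{\max}/2$;*
3. *$T\ge c_K\,\rho^{-2K}\log^{K-1}n$.*

The instance has $K$ levels of very different weights, one for each singular value of $XS^k$. Each level is a chain of samples in which one sign change triggers the next. A chain sustains about $\rho^{-2}$ changes at one weight scale, and every level except the heaviest passes through about $\log n$ scales. At every seventh position, a level waits for the next lighter level to finish and then restarts it. The lengths of the chains therefore multiply.

### 4.1 The instance

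Fix $\omega>0$, small enough in terms of $K$, with $1/\omega$ an integer. The implied constants in Sections 4.1 and 4.2 do not depend on $\omega$. Let $\Lambda=\omega^{-4}$, let $\delta$ be a positive integer power of $1/\Lambda$, and let $J\ge1$ be an integer. Put
$$m=\omega^2/\delta^2,\qquad W_l=(\delta^5\Lambda^{-J})^l,\qquad M_0=7m,\qquad M_l=7mJ+1\quad(l\ge1).$$

**Indices.** Level $l\in\{0,\dots,K-1\}$ has indices $1,\dots,M_l$. Index $i$ lies in *block* $\lfloor(i-1)/(7m)\rfloor$. It is a *gate* if $l\le K-2$ and $i\equiv3\pmod7$, and it is *plain* otherwise. When $l\ge1$, the first index of each block is called a *pin*. Pins are plain.

Take orthonormal vectors $a$ and $e_i^l$, for $0\le l\le K-1$ and $0\le i\le M_l$. Omitting the superscript $l$, define for plain $i$ and for gates $g$
$$y_i=e_i+\omega e_{i-1},\qquad y_g=e_{g-1}+e_g-e_{g+2},\qquad y_g'=e_{g+2}-e_{g+3}.$$

**Nodes.** A node is a vector $z$ together with a weight $w$. Block $s$ of level $l$ has the following nodes.

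- Each plain index $i$ gives the node
$$z=y_i-\delta\mu_l\theta_i\,a/\mu_0,$$
where $\theta_i=\omega^3/2$ if $i-1$ is a gate, and $\theta_i=\omega/2$ otherwise. Its weight is $W_l\Lambda^s$ if $i$ is a pin, and $\delta W_l\Lambda^s$ otherwise.

- Each gate $g$ gives two *pairs* of nodes. A pair has the form
$$z^\pm=y+\delta\mu_l\Big(\phi^\pm\frac{f}{\mu_{l+1}}-\frac43\frac a{\mu_0}\Big),\qquad\phi^+=1,\quad\phi^-=-\frac1{K-l-1},$$
with the data below.

| Pair | $y$ | $f$ | Weight of each node |
|---|---|---|---|
| reading | $y_g$ | $(e^{l+1}_0+e^{l+1}_{M_{l+1}})/\sqrt2$ | $\omega^2\delta W_l\Lambda^s$ |
| resetting | $y'_g$ | $e^{l+1}_0$ | $\omega^4\delta W_l\Lambda^s$ |

**Samples.** Each node $p$ gives the sample $x_p=-w_pz_p/2$, and there is one more sample $x_*=a-\sum_px_p$. They will be normalized in Section 4.3.

Each $e_i$ occurs in $O(1)$ of the vectors $y$. Hence a combination of the non-pin vectors $y$ of one block, with coefficients $O(\delta)$, has norm $O(\delta\sqrt m)=O(\omega)$. For the vectors $z$, the additional terms total $O(\delta^2m)=O(\omega^2)$. Summing geometrically over the blocks, for any $|\varepsilon_p|\le1$ we get
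$$\Big\|\sum_{p\text{ in level }l}\varepsilon_pw_pz_p\Big\|=\begin{cases}O(\omega),&l=0,\\ O(W_l\Lambda^J)=O(\delta^5W_{l-1}),&l\ge1.\end{cases}\tag{8}$$
In particular, $x_*=a+O(\omega)$.

**Configurations.** The *own columns* of a node of level $l$ are $j>l$ for a plain node, $j>l+1$ for $z^+$, and $j=l+1$ for $z^-$. We consider $\pm1$ matrices $S$ of the following kind. The row of $x_*$ is all $+1$. Each node is either *off*, with row all $+1$, or *on*, with $-1$ exactly in its own columns. The two nodes of a pair are on or off together.

Such an $S$ is a *configuration* if every level $l$ is in one of the following states.

- *Running state* $t\in\{1,\dots,M_l\}$. This applies when $l=0$ or no pair of level $l-1$ is on. The plain nodes $i\le t$ in the block of $t$ are on, together with an arbitrary set of plain nodes from earlier blocks. The reading pair of $g$ is on if $g\le t\le g+2$, and the resetting pair of $g$ is on if $t=g+3$. All other nodes of the level are off.

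- *Forced state* $\star$ or $0$. This applies when a reading pair or a resetting pair, respectively, of level $l-1$ is on. An arbitrary set of plain nodes of level $l$ is on, and all its pairs are off.

If level $l$ is running with $t$ in block $s$, define
$$\beta_l=(W_l\Lambda^s)^{-1}\sum w\,y,$$
where the sum is over its plain nodes and pairs that are on, each pair counted once. If level $l$ is forced, let $\beta_l$ be the vector $f$ of the pair that forces it. In both cases $\beta_l$ lies in the span of the $e^l_i$. The estimates leading to (8) give $\|\beta_0\|=O(\omega)$, and $\|\beta_l\|=1+O(\omega)$ for $l\ge1$.

### 4.2 One step of NGA

**Lemma 4.1.** *If $S$ is a configuration, then $\operatorname{rank}(XS)=K$, and the columns of $\operatorname{PD}(XS)$ satisfy*
$$u_j=(\mu_0+O(\omega))\,a+\sum_{l\le\min\{j,K-1\}}(q_l(j)+O(\omega))\,\beta_l+O(\delta^2).\tag{9}$$
*Here the $O(\omega)$ terms are scalars, and the last term is a vector.*

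*Proof.* The samples sum to $a$, so $XS$ equals $ar_0^\top$ plus the contributions of the nodes that are on. A plain node of level $l$ contributes $wzr_l^\top$. A pair contributes
$$wz^-r_l^\top+w(z^+-z^-)r_{l+1}^\top,$$
where $z^+-z^-$ is $f$ times a positive scalar of order $\delta$. Collect the terms as $XS=\sum_lc_lr_l^\top$.

If level $l$ is running in block $s$, put $\gamma_l=W_l\Lambda^s$. The $a$-components of its nodes that are on total $O(\delta+\delta^2m)\gamma_l=O(\omega)\gamma_l$. At most one of its pairs is on, and the $f$-component of that pair in $c_l$ is $O(\delta^2)\gamma_l$.

If level $l$ is forced, define $\gamma_l$ by $w(z^+-z^-)=\gamma_lf$ for the forcing pair. Since $\delta\le\omega^4$, this number is both $\Omega(\delta^3\gamma_{l-1})$ and $O(\delta^2\gamma_{l-1})$. By (8), the nodes of level $l$ itself add only $O(\delta^2)\gamma_l$ to $c_l$.

In both cases $c_l=\gamma_l(\hat v_l+O(\delta^2))$, where
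$$\hat v_0=(1+O(\omega))a+\beta_0,\qquad\hat v_l=\beta_l+O(\omega)a\quad(l\ge1).$$
We always have $\gamma_l\ge W_l$, while a running level $l\ge1$ has $\gamma_l\le\delta^5W_{l-1}$. So Lemma 2.2 applies with $\zeta=O(\delta^2)$. The Gram matrix of the $\hat v_l$ is $I+O(\omega)$, and Gram–Schmidt is Lipschitz near orthonormal families. Hence
$$b_l=\hat v_l+\sum_{i\le l}O(\omega)\hat v_i+O(\delta^2).$$
Since $q_l(j)=0$ for $l>j$, (9) follows. $\square$

For a vector $y$ of level $l$, put $h(y)=\langle y,\beta_l\rangle/\delta$. Call a plain index $i$ *high* if $h(y_i)\ge\frac32\theta_i$, and *low* if $|h(y_i)|=O(\omega)\theta_i$.

**Lemma 4.2.** *In a configuration, every plain index is high or low, and the following statements hold.*

1. *In running state $t$, the plain indices $i\le t$ in the block of $t$ are high. So is $t+1$, if it is a plain index. All plain indices $i>t+1$ are low.*
2. *In running state $t$, we have $h(y_g)=\mathbb 1[g-1\le t\le g+1]+O(\omega)$ and $h(y'_g)=\mathbb 1[t=g+2]+O(\omega)$.*
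3. *In state $\star$ the high indices are $1$ and $M_l$. In state $0$ the only high index is $1$. In both states, $h(y_g)=h(y'_g)=0$.*
4. *For a pair of level $l$, the number $\lambda=\langle f,\beta_{l+1}\rangle$ is given up to $O(\omega)$ by the following table.*

| State of level $l+1$ | $1\le t<M_{l+1}$ | $M_{l+1}$ | $\star$ | $0$ |
|---|---|---|---|---|
| reading | $0$ | $1/\sqrt2$ | $1$ | $1/\sqrt2$ |
| resetting | $0$ | $0$ | $1/\sqrt2$ | $1$ |

*Proof.* Item 1: For plain $i$ and $i'$, the product $\langle y_i,y_{i'}\rangle$ is $1+\omega^2$ if $i=i'$, is $\omega$ if $|i-i'|=1$, and is zero otherwise. The product $\langle y_i,y_g\rangle$ equals $1,\omega,-1,-\omega$ for $i=g-1,g+1,g+2,g+3$, respectively, and vanishes for all other plain $i$. A resetting pair and the non-pins of earlier blocks contribute $O(\omega^4)$ to any $h(y_i)$.

It follows that $h(y_i)\ge1-O(\omega^2)$ for plain $i\le t$ in the current block. For plain $i=t+1$, we get $h(y_i)\ge\omega-O(\omega^2)$ if $t$ is plain, and $h(y_i)=\omega^3$ if $t$ is a gate. All these indices are high. For plain $i>t+1$, only a reading pair with $i\in\{g+2,g+3\}$ can contribute. In that case $|h(y_i)|\le\omega^2$ and $\theta_i=\omega/2$, so $i$ is low.

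Now let $i$ be plain and in an earlier block. Up to $O(\omega^4)$, only pins contribute to $h(y_i)$. A pin that is on has a power of $\Lambda$ as its coefficient in $\beta_l$, so this coefficient is at least $\delta$ or at most $\omega^4\delta$. Its contribution is therefore at least $\omega$ or is $O(\omega^4)$. At most one pin is not orthogonal to $y_i$. Hence $i$ is high or low.

Item 2: Let $i\equiv2,\dots,6\pmod7$, so that $e_i$ occurs in no pin. Then $h(e_i)=1+O(\omega)$ if $i$ is a plain index of the current block with $i\le t$, and $h(e_i)=O(\omega)$ otherwise. Substitute this into the definitions of $y_g$ and $y'_g$.

Item 3: For $l\ge1$, the vector $e_0$ occurs only in $y_1$, and $e_{M_l}$ occurs only in $y_{M_l}$. The resulting nonzero values of $h$ are at least $\omega/(\sqrt2\delta)$.

Item 4: If level $l+1$ is in running state $t$, then $\langle e_0,\beta_{l+1}\rangle=O(\omega)$ and $\langle e_{M_{l+1}},\beta_{l+1}\rangle=\mathbb 1[t=M_{l+1}]$. The forced cases are immediate. $\square$

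**Lemma 4.3.** *Let $S$ be a configuration and $U=\operatorname{PD}(XS)$. Then $|x^\top u_j|=\Omega(\omega^3\delta)\|x\|$ for every sample $x$ and every $j$. Moreover, $\operatorname{sgn}(X^\top U)$ is a configuration, whose states are given by the following rules.*

1. *A level $l$ in running state $t<M_l$ moves to $t+1$. The only exception is when $t+1$ is a gate and level $l+1$ is not in state $M_{l+1}$; then it stays at $t$.*
2. *A level $l$ in state $M_l$ stays there, unless level $l-1$ enters a gate at this step. In that case it moves to $\star$.*
3. *Having entered $\star$, a level passes through the states $\star,\star,\star,0,1$ at consecutive steps.*

*Proof.* By (8) and (9), $x_*^\top u_j=\mu_0+O(\omega)>0$. The sample of a node gets the sign $-1$ in column $j$ exactly when $\langle z,u_j\rangle>0$.

For a plain node $i$ of level $l$, (9) gives
$$\frac{\langle z,u_j\rangle}{\delta\mu_l}=\alpha_jh(y_i)-(1+O(\omega))\theta_i+O(\delta).$$
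Here $\alpha_j=1+O(\omega)$ for $j>l$, $\alpha_j=-(K-l)+O(\omega)$ for $j=l$, and $\alpha_j=0$ for $j<l$. Also $\delta\le2\omega\theta_i$. The displayed value is therefore at least $\theta_i/4$ if $i$ is high and $j>l$, and at most $-\theta_i/4$ otherwise. So exactly the high plain nodes are on at the next step, and the others are off.

For a pair, (9) gives
$$\frac{\langle z^\pm,u_j\rangle}{\delta\mu_l}=\frac{q_l(j)}{\mu_l}\,h(y)+\phi^\pm\frac{q_{l+1}(j)}{\mu_{l+1}}\,\lambda-\frac43+O(\omega).$$
By (1), both coefficients equal $1$ in an own column. In any other column, the first is at most $1$ and the second is nonpositive. Up to $O(\omega)$, we have $h(y)\in\{0,1\}$ and $\lambda\in\{0,1/\sqrt2,1\}$. Hence the displayed value always has modulus at least $1/4$. It is positive exactly when $j$ is an own column and both $h(y)$ and $\lambda$ take one of their nonzero values. This proves the bound on the projections.

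By Lemma 4.2, the reading pair of $g$ is therefore on at the next step in exactly two cases. Either $t=g-1$ and level $l+1$, which is then running, is in state $M_{l+1}$; or $t\in\{g,g+1\}$, when level $l+1$ is in state $\star$. The resetting pair is on at the next step exactly when $t=g+2$. Together with item 1 of Lemma 4.2, this gives rule 1.

A level that is forced or in state $M_l$ has no pair on at the next step, so it meets the requirements of either forced state. From state $M_l$, the plain nodes of the last block remain on. From state $0$, only node $1$ is on at the next step. The latter happens just as level $l-1$ moves from $g+3$ to $g+4$ and its resetting pair turns off. This gives rules 2 and 3. $\square$

### 4.3 The number of steps

*Proof of Theorem 4.1.* Let $S^{-1}$ be the configuration in which every level is in state $1$, and put $U^0=\operatorname{PD}(XS^{-1})$. By Lemmas 4.1 and 4.3, every $S^k$ is a configuration and $\operatorname{rank}(XS^k)=K$.

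Level $K-1$ has no gates and never waits. By downward induction on $l$, every running level eventually reaches its state $M_l$. Let $T_l$ be the least number of steps in which level $l$ passes from state $1$ to state $M_l$ during the run. Then $T_{K-1}=M_{K-1}-1$.

For $l\le K-2$, level $l$ has $G_l$ gates, where $G_0=m$ and $G_l=mJ$ for $l\ge1$. Between its entries into two consecutive gates, level $l+1$ is reset to state $1$ and must reach $M_{l+1}$ again. Thus $T_l\ge(G_l-1)T_{l+1}$. Since $S^{k+1}$ is a function of $S^k$, the sign matrix changes at every step until level $0$ reaches $M_0$. Therefore
$$T\ge T_0-1\ge2^{-K}m^KJ^{K-1}.\tag{10}$$

By (8), $\sum_p|x_p^\top u|=O(\omega)$ for every unit vector $u$, and so $F(U)=\|a^\top U\|_1+O(\omega)$. Hence $F^{\max}\le\sqrt K+O(\omega)$, while (9) gives $F(U^0)\ge\sqrt K-O(\omega)$. This proves item 2.

It remains to normalize the samples and choose $\delta$ and $J$. Scale all samples by a common factor so that the shortest has norm $1$. Then replace each sample $x$ by $\lceil\|x\|\rceil$ copies of $x/\lceil\|x\|\rceil$. The new norms lie in $[1/2,1]$. The iterates, the number $T$, and the ratio $F(U^0)/F^{\max}$ are unchanged.

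Before scaling, the norms sum to $O(1+\delta m)=O(1/\delta)$, and each is $\Omega(\delta^2W_{K-1})$. The number of new samples is therefore
$$O(\delta^{-3}/W_{K-1})\le\delta^{-5K}\Lambda^{JK}.\tag{11}$$
By Lemma 4.3, all projections have modulus at least $c'\delta$. Since $\omega$ is fixed in terms of $K$, the constant $c'\in(0,1]$ depends only on $K$.

Given $\rho\le c'/\Lambda$ and $n\ge\rho^{-10K}$, let $\delta$ be the smallest power of $1/\Lambda$ with $c'\delta\ge\rho$, and let $J=\lfloor\log n/(2K\log\Lambda)\rfloor\ge1$. Item 1 then holds. Since $\delta\ge\rho$, each of the two factors on the right of (11) is at most $\sqrt n$. Finally $\delta<\Lambda\rho/c'$, so $m=\Omega(\rho^{-2})$, and (10) gives item 3. $\square$

**Corollary 4.1.** *Let $T_K(n,\rho)$ be the largest value of $T$ over all dimensions, all sets of at most $n$ samples in the unit ball, and all runs with $\tau_0\ge\rho$ and $F(U^0)\ge F^{\max}/2$. If $0<\rho\le c_K$ and $n\ge\rho^{-10K}$, then*
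$$T_K(n,\rho)=\Theta\big(\rho^{-2K}\log^{K-1}n\big).$$

*Proof.* In this range, $\log R\le\log(2n\sqrt K/\rho)=O(\log n)$. Apply Theorems 3.1 and 4.1. $\square$

**Remark 4.1.** The proximal variant $S$-PNGA of [12] uses the update $S^{k+1}=\operatorname{sgn}(\tau S^k+X^\top U^{k+1})$. On the instances above, if $0<\tau<\rho$ and $S^0=\operatorname{sgn}(X^\top U^0)$, it generates the same iterates as NGA. The lower bound thus applies to it as well.

## 5. Conclusions

The number of steps of NGA was determined in terms of the margin and the sample size. In the setting of Corollary 4.1, the worst case has order $\rho^{-2K}\log^{K-1}n$. At a fixed margin, the earlier linear dependence on $n$ is thereby reduced to a polylogarithmic one. A bound free of $n$, as for the perceptron, holds for one component and fails for every $K\ge2$. The full rank assumption is not needed for the iterates to stop, and it does not reduce the worst case, whereas a bound on the conditioning of $XS^k$ does.

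As in [12], the margin is a property of the run, and the polylogarithmic estimate improves on $F^{\max}/\tau_0$ only when $n$ is large compared with $\tau_0^{-2K+1}$. We have not determined the sharp order for $n<\rho^{-10K}$, the best dependence of the constants on $K$, or whether the factor $\log(2F^{\max}/F(U^0))$ is necessary for poor initializers.
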